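# The exact mixing rate for the Central Limit Theorem in Lebesgue–Riesz spaces under strong mixing of linear functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $2\le s<v\le\infty$. Consider centered stationary sequences of random fields on $[0,1]$ that belong to $L^v(\Omega\times[0,1])$ and whose linear functionals are all strongly mixing with a common rate $a_n$. We prove that the Central Limit Theorem (CLT) in $L^s[0,1]$ holds for every such sequence if and only if
$$\sum_n n^{2/(v-2)}a_n<\infty\qquad\text{and}\qquad \sup_n n^{\frac{(s-2)v}{2(v-s)}}a_n<\infty .$$
The second condition is an infinite-dimensional obstruction, present exactly when $s>4-4/v$.

The same construction characterizes Hilbert space. In a separable Banach space, some mixing rate for the linear functionals guarantees the CLT for all bounded centered stationary sequences if and only if the space is isomorphic to a Hilbert space.

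## Key words and phrases

Central Limit Theorem, Lebesgue–Riesz space, strong mixing, absolute regularity, linear functionals, counterexample, Hellinger distance, positive definite functions, Kwapień's theorem.

## 1. Statement of the problem, notation, earlier results

Let $(T,\mathcal B,\mu)$ be a separable measure space with $\mu(T)=1$, and put $L(p)=L^p(T,\mu)$. The $L^p$ norms on $T$, on the probability space $\Omega$ and on their product are written $\|\cdot\|_{p,T}$, $\|\cdot\|_{p,\Omega}$ and $\|\cdot\|_{p,\Omega\times T}$.

Let $\xi_i$ be centered random elements of a separable Banach space $\mathcal X$. When $\mathcal X=L(s)$ we regard them as jointly measurable fields $\xi_i(t)$. Put
$$S_n=n^{-1/2}\sum_{i=1}^n\xi_i .$$

**Definition 1.1.** The sequence satisfies the CLT in $\mathcal X$ if $S_n$ converges in distribution to a centered Gaussian element of $\mathcal X$.

For a random sequence $X$, let $\alpha_X(n)$ be the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over all $k$, all $A\in\sigma(X_i,\,i\le k)$ and all $B\in\sigma(X_i,\,i\ge k+n)$. Let $\beta_X(n)$ be the supremum over $k$ of half the variation norm of the difference between the joint law of this past and future and the product of their laws. Then $\alpha_X\le\beta_X$. Stationarity always means strict stationarity.

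A *rate* is a sequence $1=a_0\ge a_1\ge\dots>0$ tending to zero. For $2\le s<v\le\infty$ put
$$g=\frac v{v-2},\qquad b=\frac{(s-2)v}{2(v-s)},$$
with $g=1$ and $b=s/2-1$ if $v=\infty$. Consider the conditions
$$\text{(A)}\quad \sum_{n\ge1}n^{g-1}a_n<\infty,\qquad\qquad \text{(B)}\quad \sup_{n\ge1} n^{b}a_n<\infty .$$
By monotonicity, (A) is equivalent to $\sum_j2^{jg}a_{2^j}<\infty$. The difference $b-g$ has the sign of $s-(4-4/v)$. Thus (A) implies (B) when $s\le4-4/v$, and (B) is strictly stronger otherwise.

For real stationary sequences with a $v$-th moment and $\alpha_X(n)\le a_n$, condition (A) gives the CLT. This is due to Doukhan, Massart and Rio [6]; for sharpness see [6], [2]. Merlevède, Peligrad and Utev [12] extended the result to Hilbert spaces. Early Banach space theorems are in [5].

In 2-smooth spaces, Cuny [4] and Bigot [1] proved the CLT under conditions on the norms of conditional expectations. By [1, Corollary 1.8], (A) suffices for stationary sequences in $L(s)$ with a $v$-th moment if $a_n$ bounds the coefficient $\beta_\xi(n)$ of the whole field. Giraudo and Volný [9] gave a Hilbert space counterexample to a uniform integrability criterion for the CLT.

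Formica, Ostrovsky and Sirota [7, Theorem 3.1] state the CLT in $L(s)$, for even $s$, under a bound on $\|\xi_i\|_{v,\Omega\times T}$, convergence of the marginal laws and of the covariances, and the condition
$$\sum_n (n+1)^{s/2-1}\alpha_\xi(n)^{1-s/v}<\infty. \tag{1.1}$$
For a rate $n^{-\theta}$, this requires $\theta>sv/(2(v-s))$.

Mixing enters their argument twice: in Utev's moment inequality at a fixed point $t$, and in the real CLT for the integrals $\int\xi_ix\,d\mu$. Each time it is applied to a real sequence that depends linearly on $\xi_i$. This suggests the following coefficients.

**Definition 1.2.** Put
$$\alpha^{(1)}_\xi(n)=\sup_{x\in\mathcal X^*}\alpha_{x(\xi)}(n),\qquad \beta^{(d)}_\xi(n)=\sup_{\Pi}\beta_{\Pi\xi}(n),$$
where $\Pi$ runs over the bounded linear maps $\mathcal X\to\mathbb R^d$.

Clearly $\alpha^{(1)}_\xi\le\min(\alpha_\xi,\beta^{(1)}_\xi)$. No priority is claimed for this definition. To our recollection, mixing coefficients of finite-dimensional projections go back to Zhurbenko and Zuparov, and Sharipov used them in sufficient conditions.

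**Our aim is to find how far (1.1) can be weakened when only the mixing of linear functionals is used. The answer is exactly (A) together with (B). For $s>4-4/v$, the exponent of [7] can be multiplied by $1-2/s$, and by nothing smaller.**

We now list the known facts that will be used. Let $Q_X$ be the nonincreasing rearrangement of $|X|$ on $(0,1)$, and let $a^{-1}(u)=\#\{k\ge0:a_k>u\}$. Condition (A) says that $a^{-1}\in L^g(0,1)$.

**(F1)** The coefficient $\beta$ of a countable family of independent sequences, taken jointly, is at most the sum of their coefficients [3, Theorem 5.1]. If a copy of the future is independent of the past, then $\beta$ is at most the probability that the copy differs from the future.

**(F2)** If the strong mixing coefficient between real variables $X,X'$ is at most $\alpha$, then $|\mathrm{Cov}(X,X')|\le4\int_0^\alpha Q_XQ_{X'}$ [14, Theorem 1.1].

**(F3)** Let $\eta_1,\dots,\eta_k$ be complex variables of modulus at most 1 that depend on successive intervals of a sequence $X$, at mutual distances at least $m$. Then $|\mathbf E\prod\eta_j-\prod\mathbf E\eta_j|\le16k\,\alpha_X(m)$ [15].

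**(F4)** If $B_j$ are independent centered real variables with $\sum\mathbf EB_j^2\le w$, then for $x>0$ and $r\ge1$ the Fuk–Nagaev inequality [8] gives
$$\mathbf P\Big(\Big|\sum B_j\Big|>x\Big)\le\sum\mathbf P(|B_j|>x/r)+2(erw/x^2)^r .$$

**(F5)** Let $X_i$ be centered real variables with $\alpha_X(n)\le a_n$ and $n^{-1}\mathbf E(X_1+\dots+X_n)^2\to c\in(0,\infty)$. By Rio's theorem [13], the CLT holds if
$$\frac1n\sum_{i\le n}\int_0^1a^{-1}Q_{X_i}^2\min\big(1,\,a^{-1}Q_{X_i}/\sqrt n\big)\,du\to0 .$$

## 2. Construction of sequences whose dependence is hidden from linear functionals

We add to independent noise a signal that stays constant for a long time and points in a random direction. A fixed projection of small rank sees very little of the signal, while the norm sees all of it. We then superpose independent finitely dependent layers, a standard device in counterexamples for mixing sequences.

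**Definition 2.1.** A *counterexample in $\mathcal X$ with rate $a$* is a stationary symmetric sequence $(\xi_i)_{i\in\mathbb Z}$ such that

- $\beta_\xi(n)\to0$;
- $\beta^{(d)}_\xi(n)\le d\,a_n$ for all $d,n\ge1$;
- $\|S_n\|_{\mathcal X}$ is not bounded in probability.

Such a sequence is strongly mixing in the usual sense and fails the CLT.

If $X'$ is symmetric and independent of $X$, the triangle inequality gives
$$\mathbf P(\|X+X'\|\ge y)\ge\tfrac12\mathbf P(\|X\|\ge y). \tag{2.1}$$

Call a symmetric random vector $Z\in\mathbb R^N$ a *noise* if it has a density $q^2$, where $0\le q\in W^{1,2}(\mathbb R^N)$ and $\int(u\cdot\nabla q)^2\le3|u|^2$ for all $u\in\mathbb R^N$. Here $|u|$ is the Euclidean norm. Integration along a segment gives
$$\int\big(q(z-u)-q(z)\big)^2dz\le3|u|^2 . \tag{2.2}$$

**Lemma 2.1.** Let $Z_i$ be independent copies of a noise. Let $(h_i)$ be a stationary sequence in $\mathbb R^N$, independent of $(Z_i)$. Suppose that $(h_i)_{i\le0}$ is independent of $(h_i)_{i\ge m}$ and that $\mathbf E\,h_0h_0^{\top}\le\kappa I$. Then
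$$\beta^{(d)}_{Z+h}(1)\le12\,d\,m\,\kappa .$$

**Proof.** Given $\Pi:\mathbb R^N\to\mathbb R^d$, let $u_i$ be the orthogonal projection of $h_i$ onto $(\ker\Pi)^\perp$. Then $\Pi(Z_i+h_i)=\Pi(Z_i+u_i)$ and $\mathbf E|u_0|^2\le d\kappa$. So it is enough to bound $\beta_{Z+u}(1)$.

Given $(u_i)$, the sequences $(Z_i+u_i)_{i\le0}$ and $(Z_i+u_i)_{i\ge1}$ are independent. Call their conditional laws $\nu^-$ and $\nu^+$. Define $\nu_0^\pm$ in the same way, with $u_i$ replaced by zero for $-m<i\le m$. Put $D^\pm=\nu^\pm-\nu_0^\pm$.

The random measure $\nu_0^-$ is independent of $(\nu^+,\nu_0^+)$, and $\nu_0^+$ is independent of $(\nu^-,\nu_0^-)$. By bilinearity,
$$\mathbf E(\nu^-\otimes\nu^+)-\mathbf E\nu^-\otimes\mathbf E\nu^+=\mathbf E(D^-\otimes D^+)-\mathbf ED^-\otimes\mathbf ED^+ . \tag{2.3}$$

Probability densities satisfy $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$, and the square of the last norm is subadditive over products. Hence (2.2) gives, in variation norm,
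$$\mathbf E\|D^\pm\|^2\le12m\,\mathbf E|u_0|^2\le12dm\kappa .$$
By Cauchy–Schwarz, the measure (2.3) has norm at most $24dm\kappa$. ∎

**Proposition 2.1.** Let $a$ be a rate, and let $\mathcal X_0\subset\mathcal X$ be a Banach space with $\|\cdot\|_{\mathcal X}\le\|\cdot\|_{\mathcal X_0}$. Suppose that for every $K$ there are integers $m,N\ge1$, a linear map $\Lambda:\mathbb R^N\to\mathcal X_0$, a noise $Z$, a symmetric finitely valued vector $H\in\mathbb R^N$ and numbers $\varepsilon,\rho>0$ such that, almost surely,
$$\|\Lambda Z\|_{\mathcal X_0}\le3,\qquad\|\Lambda H\|_{\mathcal X_0}\le1,\qquad\|\Lambda H\|_{\mathcal X}=\rho,$$
and
$$\mathbf E\,HH^\top=\varepsilon I,\qquad m\varepsilon\le a_m,\qquad m\rho^2\ge K .$$
Then there is a counterexample in $\mathcal X$ with rate $a$ and with $\|\xi_i\|_{\mathcal X_0}\le1$.

**Proof.** *One layer.* Fix such data and an integer $M\ge2$. Mark each $l\in\mathbb Z$ independently with probability $1/(Mm)$, and attach to it an independent copy $H_l$ of $H$. Let $h_i=H_l$, where $l$ is the last marked point of $(i-m,i]$. If there is no such point, let $h_i=0$. Put $X_i=\Lambda(Z_i+h_i)$, where the $Z_i$ are independent copies of $Z$, independent of everything else.

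Lemma 2.1 applies with $\kappa=\varepsilon/M$. Resampling the marks and their values at $l\le0$ gives a copy of $(X_i)_{i\ge1}$ independent of the past. This copy agrees with the original unless one of the two configurations has a mark in $(-m,0]$. Also, past and future are independent at lags $n\ge m$. Therefore
$$\beta^{(d)}_X(n)\le\frac{12\,d\,a_m}{M}\mathbf 1_{n<m},\qquad\beta_X(n)\le\frac2M\mathbf 1_{n<m}. \tag{2.4}$$

Let $n=(M+1)m$. The variables $h_1,\dots,h_n$ depend on at most $2Mm$ sites. With probability at least $(1-1/(Mm))^{2Mm}\ge1/16$, exactly one of these sites is marked and it lies in $[1,Mm]$. On that event $h_1+\dots+h_n=mH_l$. By (2.1),
$$\mathbf P\Big(\Big\|n^{-1/2}\sum_{i=1}^nX_i\Big\|_{\mathcal X}\ge\sqrt{K/(M+1)}\Big)\ge\frac1{32}. \tag{2.5}$$

*Superposition.* For $j\ge1$ take independent layers $X^{(j)}$ with $K_j=16^j$ and $M_j=2^{j+4}$. Put $\xi_i=\sum_j2^{-j-2}X^{(j)}_i$. This sequence is stationary and symmetric, and $\|\xi_i\|_{\mathcal X_0}\le1$. By (F1) and (2.4),
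$$\beta^{(d)}_\xi(n)\le\sum_{j:\,m_j>n}\frac{12\,d\,a_{m_j}}{M_j}\le d\,a_n,\qquad\beta_\xi(n)\le\sum_{j:\,m_j>n}\frac2{M_j}\to0 .$$
By (2.1) and (2.5), at the time $n_j=(M_j+1)m_j$ we have, with probability at least $1/64$,
$$\|S_{n_j}\|_{\mathcal X}\ge2^{j-2}(2^{j+4}+1)^{-1/2}.$$
The right side tends to infinity. ∎

## 3. Tail estimates for sums of fields with mixing linear functionals

In this section $v>2$ and $4-4/v\le s<v$, so $s>2$. The rate satisfies (A) and (B). Constants $C$ depend only on $s$, $v$ and the rate.

For a real variable $X$ put
$$\tau(X)^2=\int_0^1a^{-1}Q_X^2=\sum_{k\ge0}\int_0^{a_k}Q_X^2 .$$
Hölder's inequality gives, for every $M\ge0$,
$$\tau(X)^2\le M\|X\|_{2,\Omega}^2+\big\|a^{-1}\mathbf 1_{a^{-1}>M}\big\|_{L^g}\|X\|_{v,\Omega}^2 . \tag{3.1}$$

Let $n$ be a power of 2. Let $\zeta_1,\dots,\zeta_n$ be centered *step fields*, meaning that they are constant on the cells of one fixed finite partition of $T$. Assume that
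$$\|\zeta_i\|_{v,\Omega\times T}\le1,\qquad\alpha^{(1)}_\zeta(k)\le a_k\quad(k\ge1).$$
Write
$$S=n^{-1/2}\sum_i\zeta_i,\qquad U_I=\sum_{i\in I}\zeta_i,\qquad\tau_i(t)=\tau(\zeta_i(t)),\qquad\sigma=\max_i\|\tau_i\|_{s,T}.$$
By (3.1) with $M=0$ and by (F2),
$$\|\tau_i\|_{v,T}\le C,\qquad\mathbf E\,U_I(t)^2\le8\sum_{i\in I}\tau_i(t)^2 . \tag{3.2}$$

The first lemma converts information on linear functionals into information on level sets. Its factor $y^{-2}$ is the source of the gain over (1.1).

**Lemma 3.1.** Let $V,V^*$ be step fields such that $|\mathbf Ee^{ix(V)}-\mathbf Ee^{ix(V^*)}|\le\Delta$ for every linear functional $x$. Then for all $y,R>0$,
$$\mathbf E\big[\mu\{|V|>y\};\ \|V\|_{2,T}\le R\big]\le C\Big(\mathbf E\,\mu\{|V^*|>y/2\}+\frac{R^2}{y^2}\Delta\Big).$$

**Proof.** Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals 1 outside $(-1,1)$. Then $1-\varphi$ is the Fourier transform of a real even Schwartz function $k$ with $\int k=1$. Let $k_\pm$ be its positive and negative parts. We obtain
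$$\varphi=\psi_+-\psi_-,\qquad\psi_\pm(u)=\int(1-\cos\theta u)\,k_\pm(\theta)\,d\theta,\qquad0\le\psi_-(u)\le c_0u^2 .$$

Put $K=y^2/R^2$ and
$$F_\pm(f)=\exp\Big(-K\int\psi_\pm(f/y)\,d\mu\Big).$$
This is the expectation of $\exp\big(i\sum_l\theta_lf(t_l)/y\big)$, where $(t_l,\theta_l)$ is a Poisson process with finite intensity $K\mu(dt)\,k_\pm(\theta)\,d\theta$. Thus $F_\pm$ is an average of functions $e^{ix(f)}$. Consequently $F=F_--F_+$ satisfies $\mathbf EF(V)\le\mathbf EF(V^*)+2\Delta$.

We have
$$F(f)=F_-(f)\Big(1-\exp\Big(-K\int\varphi(f/y)\,d\mu\Big)\Big),$$
so $0\le F(f)\le K\mu\{|f|>y/2\}$ for every $f$.

If $\|f\|_{2,T}\le R$, then $F_-(f)\ge e^{-c_0}$, and $K\mu\{|f|>y\}\le1$ by Chebyshev's inequality. For such $f$ it follows that $F(f)\ge\frac12e^{-c_0}K\mu\{|f|>y\}$. Combine these bounds and divide by $K$. ∎

We shall use this lemma at all block lengths, on a single event of high probability. For $m=1,2,4,\dots,n$, split $\{1,\dots,n\}$ into consecutive intervals of length $m$ and put
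$$W_m=\frac1n\sum_{|I|=m}\|U_I\|_{2,T}^2 ,$$
the sum being over these intervals. In particular $W_n=\|S\|_{2,T}^2$. The two halves $I<I'$ of one of the intervals of length $2m$ are called *siblings*.

**Lemma 3.2.** $\ \mathbf E\max_mW_m\le C\sigma^2$.

**Proof.** Assume $\sigma>0$. We have $\mathbf EW_1\le\sigma^2$ and
$$W_{2m}-W_m=\frac2n\sum\int U_IU_{I'}\,d\mu,$$
where the sum is over the sibling pairs of length $m$.

Fix $t$ and one such pair, and write $U=U_I(t)$, $U'=U_{I'}(t)$. For 1-Lipschitz functions $f_1,f_2$,
$$|\mathrm{Cov}(f_1(U),f_2(U'))|\le\Gamma:=2\sum_{i\in I,\ i'\in I'}\int_0^{a_{i'-i}}\big(Q_{\zeta_i(t)}^2+Q_{\zeta_{i'}(t)}^2\big). \tag{3.3}$$
To see this, telescope $f_1(U)$ along the partial sums from the left, and $f_2(U')$ along those from the right. The increment at index $i$ is bounded by $|\zeta_i(t)|$. It depends only on indices $\le i$ in the first case and $\ge i$ in the second, so (F2) applies.

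Each pair $i<i'$ is separated by exactly one sibling pair. Hence the sum of $\Gamma$ over the sibling pairs of all lengths is at most $4\sum_i\tau_i(t)^2$.

Let $\bar U$ be $U$ clipped to $[-c,c]$, let $U^\sharp=(|U|-c)_+$, and let $\delta=\min(1,s-2)$. Then
$$|UU'-\bar U\bar U'|\le U^\sharp|U'|+|U|U'^\sharp,\qquad\mathbf EU^\sharp\le c^{-\delta}\|U\|_{2,\Omega}^{1+\delta}.$$
By (3.3),
$$D:=\mathbf E|UU'-\bar U\bar U'|\le2\Gamma+c^{-\delta}\big(\|U\|_{2,\Omega}^{2+\delta}+\|U'\|_{2,\Omega}^{2+\delta}\big),\qquad|\mathbf E\bar U\bar U'|\le\Gamma+D .$$

The products $\bar U\bar U'$ are bounded by $c^2$, and $\sum a_k<\infty$. By (F2), their sum over the pairs of length $m$ has variance at most $Cc^4n/m$. Thus
$$\mathbf E\Big|\sum UU'\Big|\le\sum(\Gamma+2D)+Cc^2\sqrt{n/m}.$$

By (3.2) and Minkowski's inequality, $\int\|U_I(t)\|_{2,\Omega}^{2+\delta}\,d\mu\le(8m\sigma^2)^{1+\delta/2}$. Choose $c^2=m\sigma^2(n/m)^{1/4}$ and integrate in $t$. This gives
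$$\mathbf E|W_{2m}-W_m|\le\frac{10}n\sum\int\Gamma\,d\mu+C\sigma^2(m/n)^{\delta/8}.$$
Summation over $m$ proves the lemma. ∎

Now put $r=\min(v/2,s)$, so that $s<2r\le v$. Define
$$G_R=\{\max_mW_m\le R^2\},\qquad\Phi(z)=\frac1n\sum_i\mathbf E\int(|\zeta_i|-z)_+\,d\mu .$$

**Lemma 3.3.** Let $y,R>0$ and $\ell\ge1$, and let $m$ be the largest power of 2 not exceeding $\ell$. Then
$$\mathbf E\big[\mu\{|S|>y\};G_R\big]\le C\Big(y^{-2r}+\frac{\sqrt n}y\,\Phi\Big(\frac{y\sqrt n}{16r\ell}\Big)+\frac{R^2}{y^2}\,\frac nm\,a_m\mathbf 1_{m<n}\Big). \tag{3.4}$$

**Proof.** If $|I|\le2\ell$, then $|U_I|\le x/2+\sum_{i\in I}(|\zeta_i|-x/(4\ell))_+$ for every $x>0$. Hence
$$\mathbf P(|U_I(t)|>x)\le\frac2x\sum_{i\in I}\mathbf E\Big(|\zeta_i(t)|-\frac x{4\ell}\Big)_+ . \tag{3.5}$$
If $m\ge n$, take $I=\{1,\dots,n\}$ and $x=y\sqrt n$ to obtain (3.4).

Suppose $m<n$. Choose one member of every sibling pair of length $m$ by independent fair signs $\epsilon$. Let $V_\epsilon$ be $n^{-1/2}$ times the sum of the chosen $U_I$, so that
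$$V_\epsilon=\frac S2+\frac1{2\sqrt n}\sum\epsilon_I(U_I-U_{I'}).$$

On $G_R$ we have $\mathbf E_\epsilon\|V_\epsilon\|_{2,T}^2\le W_n/4+W_m/2\le R^2$, and so $\mathbf P_\epsilon(\|V_\epsilon\|_{2,T}>2R)\le1/4$. Since $V_\epsilon+V_{-\epsilon}=S$, the inequality $|S(t)|>y$ implies $\mathbf P_\epsilon(|V_\epsilon(t)|>y/2)\ge1/2$. Therefore
$$\mathbf E\big[\mu\{|S|>y\};G_R\big]\le4\,\mathbf E_\epsilon\mathbf E\big[\mu\{|V_\epsilon|>y/2\};\ \|V_\epsilon\|_{2,T}\le2R\big].$$

Fix $\epsilon$. The chosen intervals merge into at most $n/(2m)$ intervals of length at most $2m$, separated by gaps of length at least $m$. Replace the sums over these merged intervals by independent copies, and call the resulting field $V^*$. By (F3), Lemma 3.1 applies with $\Delta=8(n/m)a_m$. This gives the last term of (3.4) and leaves $\mathbf E\mu\{|V^*|>y/4\}$ to be bounded.

At each $t$ apply (F4) with $x=y\sqrt n/4$ and $w(t)=8\sum_i\tau_i(t)^2$. Bound the individual tails by (3.5) at the level $y\sqrt n/(4r)$. Since $\int w^r\,d\mu\le Cn^r$ by (3.2), integration in $t$ gives the other two terms. ∎

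**Proposition 3.1.** For every $\varepsilon>0$ there is $\sigma_0>0$, depending only on $\varepsilon$, $s$, $v$ and the rate, such that $\sigma\le\sigma_0$ implies $\mathbf P(\|S\|_{s,T}>\varepsilon)\le\varepsilon$.

**Proof.** Fix $0<\eta<1/(16r)$ and put
$$z(y)=\big(y^{s-1}\sqrt n\big)^{1/(v-1)},\qquad\ell(y)=\frac{\eta y\sqrt n}{z(y)}=\eta\big(y^{v-s}n^{v/2-1}\big)^{1/(v-1)} .$$
For $v=\infty$ these mean $z=1$ and $\ell=\eta y\sqrt n$. Choose $Y\ge1/\eta$, independent of $n$, such that $\ell(y)\ge1$ for $y\ge Y$.

In the formula
$$\mathbf E\big[\|S\|_{s,T}^s;G_R\big]=s\int_0^\infty y^{s-1}\,\mathbf E\big[\mu\{|S|>y\};G_R\big]\,dy,$$
the range $y\le Y$ contributes at most $sY^{s-2}R^2$, because $\|S\|_{2,T}\le R$ on $G_R$. For $y>Y$ we use (3.4) with $\ell=\ell(y)$.

The first term of (3.4) contributes at most $C\eta^{2r-s}$.

The second term vanishes if $v=\infty$. If $v<\infty$, the substitution $z=z(y)$ bounds its contribution by
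$$C\int_0^\infty z^{v-2}\,\Phi\Big(\frac z{16r\eta}\Big)dz\le C\eta^{v-1}\max_i\|\zeta_i\|_{v,\Omega\times T}^v\le C\eta^{2r-s}.$$

In the third term, a given $m$ occurs only for $y<y_m$, where $\ell(y_m)=2m$. Solving for $y_m$ gives
$$y_m^{s-2}\,\frac nm=C_\eta\,m^b\Big(\frac mn\Big)^{b/g-1},$$
where $C_\eta$ denotes a constant that may also depend on $\eta$. So this term contributes at most
$$C_\eta R^2\sum_{m=2^j<n}m^ba_m\Big(\frac mn\Big)^{b/g-1}.$$
The sum is bounded uniformly in $n$: by (B) if $b>g$, and by (A) if $b=g$.

Together with Lemma 3.2, these estimates give
$$\mathbf P(\|S\|_{s,T}>\varepsilon)\le C\sigma^2R^{-2}+\varepsilon^{-s}\big(C\eta^{2r-s}+C_\eta R^2\big).$$
Choose first $\eta$, then $R$, and then $\sigma_0$ small enough. ∎

## 4. Main result: the exact mixing rate in the Lebesgue–Riesz space

**Theorem 4.1 (lower bound).** Let $2\le s<v\le\infty$, and let $T=[0,1]$ with Lebesgue measure. If a rate $a$ violates (A) or (B), then there is a counterexample in $L(s)$ with rate $a$ and with $\|\xi_0\|_{v,\Omega\times T}<\infty$. If (B) is violated, one can arrange that $\|\xi_0\|_{v,T}\le1$ almost surely.

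**Proof.** *Suppose that (B) fails.* We apply Proposition 2.1 with $\mathcal X_0=L(v)$ and $\mathcal X=L(s)$.

Given $m$, put $N=\lceil(m/a_m)^g\rceil$. Let $\Lambda z$ be the function equal to $z_k$ on the $k$-th of $N$ equal subintervals of $[0,1]$. Let $Z$ have density $q^2$, where
$$q(z)=\prod_{k=1}^N\cos(\pi z_k/2)\,\mathbf 1_{|z_k|\le1}.$$
Then $\int(u\cdot\nabla q)^2=\pi^2|u|^2/4$, so $Z$ is a noise. Also $|\Lambda Z|\le1$.

Let $H$ be uniform on the $2N$ vectors $\pm N^{1/v}e_k$. Then
$$\|\Lambda H\|_{v,T}=1,\qquad\rho=N^{1/v-1/s},\qquad\varepsilon=N^{-1/g}\le a_m/m .$$
Since $N\le2(m/a_m)^g$ and $2g(1/s-1/v)=1/(b+1)$, we get
$$m\rho^2\ge\tfrac12\,(m^ba_m)^{1/(b+1)} .$$
The right side is unbounded in $m$, so Proposition 2.1 applies.

*Suppose that (A) fails.* Here a real sequence suffices. Examples of this kind are known [6], [2]. We give one in order to cover arbitrary rates.

For $j\ge0$ put $p_j=a_{2^j}-a_{2^{j+1}}$. Then $\sum2^{jg}p_j=\infty$. Since $g$ is conjugate to $v/2$, there are $c_j\ge0$ with
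$$\sum c_j^vp_j<\infty,\qquad\sum2^jc_j^2p_j=\infty .$$
For $v=\infty$ take $c_j=1$.

Independently at each $l\in\mathbb Z$, start at most one interval. With probability $2^{-j-3}p_j$ it is $[l,l+2^j)$, and it carries the value $\pm c_j$ with a fair sign. If exactly one interval covers $i$, let $X_i$ be its value. Otherwise let $X_i=0$.

The expected number of intervals of length $2^j$ covering a given point is $p_j/8$, so $X_0\in L^v$. Resampling the intervals that start at $l\le0$ gives, by (F1),
$$\beta_X(n)\le\tfrac14\sum_{j:\,2^j>n}p_j\le a_n .$$

Let $w_l$ be the absolute value carried by the interval starting at $l$, multiplied by the number of its points that no other interval covers. Put $w_l=0$ if no interval starts at $l$. Given that the length is $2^j$, the mean of $w_l$ is at least $\frac78c_j2^j$. Hence $\mathbf Ew_0^2=\infty$.

Given the intervals, $X_1+\dots+X_n$ is a Rademacher sum. Its coefficients include $w_l$ for every interval contained in $[1,n]$. Apply the ergodic theorem to the intervals of length at most $2^J$, and then let $J\to\infty$. It follows that the conditional variance of the sum, divided by $n$, tends to infinity almost surely.

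By the Paley–Zygmund inequality, the square of a Rademacher sum is at least half its variance with probability at least $1/12$. Thus $\xi_i(t)=X_i$ is a counterexample. ∎

**Theorem 4.2 (matching CLT).** Let $2\le s<v\le\infty$ and $\mu(T)=1$, and let the rate $a$ satisfy (A) and (B). Let $\xi_i$ be centered fields with
$$\sup_i\|\xi_i\|_{v,\Omega\times T}<\infty,\qquad\alpha^{(1)}_\xi(n)\le a_n\quad(n\ge1).$$
Suppose that their laws are tight in $L(s)$, and that $\mathbf E(\int S_nx\,d\mu)^2$ converges for every bounded function $x$. These last two assumptions are automatic for stationary sequences. Then the CLT holds in $L(s)$.

**Proof.** In the stationary case tightness is clear, and the covariances are absolutely summable by (F2) and (A). This proves the assertion about stationary sequences.

Normalize so that $\|\xi_i\|_{v,\Omega\times T}\le1/2$. Put $p=\max(s,4-4/v)$. Then $p<v$, and (A) and (B) hold with $p$ in place of $s$.

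Let $\pi_k$ be the conditional expectations on $T$ for an increasing sequence of finite partitions generating $\mathcal B$ modulo null sets. They converge to the identity uniformly on compact subsets of $L(s)$. By tightness, $\xi_i-\pi_k\xi_i\to0$ in $\mathbf P\otimes\mu$-measure, uniformly in $i$. Boundedness in $L^v$ then gives
$$\sup_i\|\xi_i-\pi_k\xi_i\|_{p,\Omega\times T}\to0 .$$

For $l>k$ apply Section 3, with exponent $p$, to $\zeta_i=\pi_l(\xi_i-\pi_k\xi_i)$, $i\le n$. Add zero terms to make the length a power of 2; this changes the normalization by a factor of at most $\sqrt2$. By (3.1), $\sigma\to0$ as $k\to\infty$, uniformly in $l$ and $n$. Proposition 3.1, followed by $l\to\infty$, gives
$$\lim_{k\to\infty}\sup_n\mathbf P(\|S_n-\pi_kS_n\|_{s,T}>\varepsilon)=0\qquad\text{for all }\varepsilon>0 .$$
For fixed $k$, the finite-dimensional vectors $\pi_kS_n$ have bounded second moments by (3.2). Hence $(S_n)$ is tight in $L(s)$, by the usual finite-dimensional approximation criterion [11, Section 2.1].

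Now fix a bounded $x$ and put $X_i=\int\xi_ix\,d\mu$. If the limiting variance is zero, then $\int S_nx\,d\mu\to0$ in probability. Otherwise we use (F5). Since $\|X_i\|_{v,\Omega}\le C_x$, we have $Q_{X_i}(u)\le C_xu^{-1/v}$. By Hölder's inequality, the expression in (F5) is at most a constant times
$$\big\|a^{-1}(u)\min\big(1,\,a^{-1}(u)u^{-1/v}/\sqrt n\big)\big\|_{L^g(du)} .$$
This tends to zero by dominated convergence.

Bounded functions are dense in the dual of $L(s)$. Therefore all weak limit points of the laws of $S_n$ coincide, and the limit is centered Gaussian. ∎

**Remark 4.1.** For $a_n=(n+1)^{-\theta}$, the exact condition is $\theta>g$ and $\theta\ge b$. For example:

| $(s,v)$ | Condition (1.1) | Exact condition for $\alpha^{(1)}$ |
|---|---|---|
| $(4,\infty)$ | $\theta>2$ | $\theta>1$ |
| $(6,\infty)$ | $\theta>3$ | $\theta\ge2$ |
| $(4,6)$ | $\theta>6$ | $\theta\ge3$ |

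**Remark 4.2.** For finite $\mu$, Theorem 4.2 contains Theorem 3.1 of [7], and $s$ need not be rounded up to an even integer. Indeed, (1.1) and monotonicity imply (A) and (B) for $\alpha_\xi$. The covariance functions of $S_n$ are bounded in $L^2(\mu\otimes\mu)$, so their pointwise convergence implies our assumption on the variances.

**Remark 4.3.** The proof in [7] rests on the bound $\sup_n\mathbf E\|S_n\|_{s,T}^s<\infty$. This bound can fail whenever $n^{b'}a_n$ is unbounded, where $b'=sv/(2(v-s))$, so it cannot yield Theorem 4.2.

To see this, note that $2^{jb'}p_j$ is then unbounded. In the real example above, take $c_j=\lambda_jp_j^{-1/v}$ with $\lambda_j\ge0$ and $\sum\lambda_j<\infty$, and take $c_j=0$ if $p_j=0$. For $n=2^{j+1}$, the intervals of length $2^j$ give
$$\mathbf E|S_n|^s\ge c\,n^{s/2}c_j^sp_j=c\,\lambda_j^s\,(n^{b'}p_j)^{1-s/v},$$
with $c>0$ depending only on $s$. This is unbounded for suitable $\lambda_j$.

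## 5. The case of a general Banach space

For $s>2$ the exponent $b$ tends to infinity as $v\downarrow s$. The next theorem shows that at $v=s$ no rate for the linear functionals is sufficient.

**Theorem 5.1.** Let $\mathcal X$ be a separable Banach space.

1. If $\mathcal X$ is isomorphic to a Hilbert space, then every bounded centered stationary sequence with $\sum_nn\,\alpha^{(1)}_\xi(n)<\infty$ satisfies the CLT.
2. Otherwise, for every rate $a$ there is a counterexample in $\mathcal X$ with rate $a$ and with $\|\xi_i\|\le1$.

**Proof.** For part 1, map an orthonormal basis to Rademacher functions. This embeds $\mathcal X$ as a closed subspace of $L^2[0,1]$. The embedding is bounded into $L^4[0,1]$ by Khintchine's inequality. Apply Theorem 4.2 with $s=2$, $v=4$ and $a_n=\alpha^{(1)}_\xi(n)+2^{-n}$ for $n\ge1$.

For part 2, let $\gamma_k$ be independent standard normal variables. Consider families of nonzero vectors $x_1,\dots,x_N$ normalized by $\mathbf E\|G\|^2=1$, where $G=\sum\gamma_kx_k$. Put $\lambda=\sum\|x_k\|^2$. By Kwapień's theorem [10], if all such $\lambda$ lie between two positive constants, then $\mathcal X$ is isomorphic to a Hilbert space. So $\lambda$ takes arbitrarily large or arbitrarily small values.

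Let $\Lambda e_k=x_k$, and let $H$ take each value $\pm e_k/\|x_k\|$ with probability $\|x_k\|^2/(2\lambda)$. Then
$$\|\Lambda H\|=1,\qquad\mathbf E\,HH^\top=\lambda^{-1}I .$$

*Large values of $\lambda$.* The operator norm of $\Lambda$ satisfies $\|\Lambda\|^2=\sup_{\|x^*\|\le1}\mathbf E\,x^*(G)^2\le1$. Hence
$$\chi(z)=\min\big(1,(3-\|\Lambda z\|)_+\big)$$
is 1-Lipschitz. Let $f_0$ be the standard Gaussian density on $\mathbb R^N$. Put $q=c\chi\sqrt{f_0}$, with $c>0$ chosen so that $\int q^2=1$. Then $c^{-2}\ge\mathbf P(\|G\|\le2)\ge3/4$, and
$$\|u\cdot\nabla q\|_{L^2}\le c\big(|u|+\tfrac12|u|\big)\le\sqrt3\,|u| .$$
Thus $q^2$ is the density of a noise $Z$ with $\|\Lambda Z\|\le3$.

Given $K$, choose $m\ge K$ and then a family with $\lambda\ge m/a_m$. Proposition 2.1 applies with $\mathcal X_0=\mathcal X$, $\rho=1$ and $\varepsilon=1/\lambda$.

*Small values of $\lambda$.* This is the classical obstruction for independent summands in spaces that are not of type 2; compare [11, Chapter 10]. The vector $\Lambda H$ has the same covariance as $\lambda^{-1/2}G$. The equivalence of Gaussian moments and the Paley–Zygmund inequality give $\mathbf P(\|G\|>1/2)\ge c_1$ for an absolute constant $c_1>0$.

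By the finite-dimensional CLT, the normalized sums of independent copies of $\Lambda H$ eventually exceed $\lambda^{-1/2}/2$ in norm with probability at least $c_1/2$. Take independent sequences $X^{(j)}$ of this kind with $\lambda_j\le16^{-j}$, and put $\xi_i=\sum_{j\ge1}2^{-j}X_i^{(j)}$. The $\xi_i$ are independent, identically distributed and symmetric. By (2.1), they form a counterexample. ∎

## 6. Concluding remarks

**A.** Condition (B) is necessary for hypotheses on finite-dimensional projections. No argument that uses only their mixing rates can remove it, even if the whole field is also assumed absolutely regular. We do not claim that (B) is necessary when the rate is imposed on the coefficient $\alpha_\xi$ of the whole field.

**B.** Let $s>4-4/v$, and let the rate satisfy (A) but not (B). For centered stationary fields in $L^v(\Omega\times[0,1])$, the bound $\beta_\xi(n)\le a_n$ gives the CLT in $L(s)$ by [1]. By Theorem 4.1, the bounds $\beta^{(d)}_\xi(n)\le d\,a_n$ for all $d$ do not. It would be of interest to find the exact rate when the factor $d$ is replaced by $d^\kappa$ with $0<\kappa<1$.

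**C.** The superstrong mixing condition of [7, Section 4] is not treated here. Lemma 2.1 controls a variation norm, and it gives no uniform bound on the density ratio that defines that coefficient.

## References

[1] A. Bigot. Central limit theorem under the Dedecker–Rio condition in some Banach spaces. arXiv:2307.01564.

[2] R. C. Bradley. On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* 10 (1997), 507–555.

[3] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2 (2005), 107–144.

[4] C. Cuny. Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* 45 (2017); arXiv:1403.0772.

[5] V. A. Dmitrovskii, S. V. Ermakov, E. I. Ostrovskii. Central limit theorem for the Banach-valued weakly dependent random variables. *Theory Probab. Appl.* 28 (1984), 89–104.

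[6] P. Doukhan, P. Massart, E. Rio. The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30 (1994), 63–82.

[7] M. R. Formica, E. Ostrovsky, L. Sirota. Central Limit Theorem in Lebesgue–Riesz spaces for weakly dependent random sequences. arXiv:1912.00338.

[8] D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16 (1971), 643–660.

[9] D. Giraudo, D. Volný. A counter example to central limit theorem in Hilbert spaces under a strong mixing condition. arXiv:1401.1936.

[10] S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44 (1972), 583–595.

[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[12] F. Merlevède, M. Peligrad, S. Utev. Sharp conditions for the CLT of linear processes in a Hilbert space. *J. Theoret. Probab.* 10 (1997), 681–693.

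[13] E. Rio. About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Statist.* 1 (1995/97), 35–61.

[14] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, 2017.

[15] V. A. Volkonskii, Yu. A. Rozanov. Some limit theorems for random functions I. *Theory Probab. Appl.* 4 (1959), 178–197.
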